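# The Price of Variance Reduction for Shallow ReLU Networks on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Lei [14] recently proved that stochastic gradient descent (SGD) trains a shallow ReLU network to risk $\widetilde O(1/(n\gamma^2))$ with $\widetilde O(n)$ gradient computations, where $n$ is the sample size and $\gamma$ is the NTK margin. They asked whether the guarantee extends to variance-reduced methods. We show that, at this cost, it fails for SVRG and SAGA when the control variates are first computed at initialization. Our lower bounds concern the test error after training with the logistic loss. They hold for $n^{-1/2}\le\gamma\le c/\log n$ and every width $m\ge C\log n$.

For each fixed $K$, with constants depending on $K$, SVRG with $K$ epochs of length at most $n\log n$ can have error $\widetilde\Omega((n\gamma^2)^{-1+2^{-K}})$, even if the step size of each epoch is tuned in hindsight. The bound extends to methods that combine SVRG estimates with prescribed nonnegative weights, including momentum and accelerated variants. With a constant step size of any magnitude, SVRG and SAGA need $\widetilde\Omega(\gamma n^{3/2})$ gradient computations to match SGD. For NTK-separable data and width $\widetilde\Theta(\gamma^{-8})$, we prove high-probability upper bounds that match both results up to logarithmic factors.

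## 1 Introduction

Shallow ReLU networks are among the few nonconvex models for which gradient methods have nearly optimal statistical guarantees. Ji and Telgarsky [9] showed that a width polylogarithmic in the sample size $n$ suffices when the neural tangent kernel (NTK) separates the data with margin $\gamma$. Lei et al. [12] then obtained the risk $\widetilde O(1/(n\gamma^2))$ for gradient descent (GD), using about $n^2$ gradient computations. Liu and Lei [14] reached the same risk with $\widetilde O(n)$ computations by running SGD on a fixed training set.

The main difficulty in [14] is the variance of the stochastic gradients. One might therefore expect methods designed to reduce this variance, such as SVRG [10] and SAGA [4], to do at least as well. The extension to such methods is posed as an open direction in [14, Appendix B].

We show that these methods can be polynomially worse than SGD, and we determine by how much. Write $\nu=n\gamma^2$, so that the rate of SGD is $\widetilde O(1/\nu)$. All results are for the logistic loss. The lower bounds assume that the first control variates are computed at initialization, that $n^{-1/2}\le\gamma\le c/\log n$, and that the width is at least $C\log n$. Our contributions are as follows.

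1. We prove a lower bound for a class of methods that contains SVRG and its momentum, mini-batch and accelerated variants. With $K$ full gradients and epochs of length at most $n\log n$, the test error on one linearly separable distribution is $\widetilde\Omega(\nu^{-1+2^{-K}})$. Here $K$ is fixed and the constants depend on it. One, two and three epochs thus give at best the rates $\nu^{-1/2}$, $\nu^{-3/4}$ and $\nu^{-7/8}$.
2. For SVRG and SAGA with any constant step size, we show that $N$ gradient computations can leave test error $\widetilde\Omega(1/\nu+\sqrt n/(\gamma N))$. Matching SGD then takes about $\sqrt\nu$ passes over the data.
3. We give matching upper bounds, up to logarithmic factors, under NTK separability and at width $\widetilde\Theta(\gamma^{-8})$, the order required in [14].

The lower bounds share one mechanism. Once SGD has fitted an example, that example stops moving the weights. A control variate computed while the example was misclassified keeps moving them, as a random walk. For an example of mass $p$, this walk travels about $\eta\sqrt{pn}$ in $n$ steps of size $\eta$. A neighboring example of mass $q$ can push back by only $\eta qn$, so it may end up misclassified if $q\ll\sqrt{p/n}$. It then drives the walk of the next epoch. Iterating the map $p\mapsto\sqrt{p/n}$ produces the exponent $2^{-K}$.

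Section 2 discusses earlier work and Section 3 defines the model and the algorithms. Section 4 states the results and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

**Risk analysis on separable data.** Our upper bounds use the homogeneity argument of [9] and the localization strategy of [12, 14]. For linear predictors, lower bounds for GD were proved in [16, 17], where a rare example also competes with a frequent one. Large or increasing step sizes can accelerate the decay of the training loss [11, 22], so we place no upper limit on the step size. Tyurin [20] studied the number of iterations that GD needs in the large-step limit. The construction closest to ours is due to Zhang et al. [23], who use a chain of examples with geometrically decreasing multiplicities against full-batch methods. In our chain the masses follow the square-root recursion above, and the errors are passed along by sampling noise.

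**Variance reduction.** For smooth convex finite sums, constant-step SVRG reaches accuracy $\epsilon$ with $O(n+\sqrt n/\epsilon)$ gradients [15], and growing epochs improve this bound [2]. Song, Jiang and Ma [18] reach accuracy $O(1/n)$ with $O(n\log\log n)$ gradients. Our increasing step sizes follow their schedule. The oracle lower bound of [21] gives only $\Omega(n)$ at this accuracy. The lower bounds of [3, 8] apply to classes of algorithms that contain SGD, so they do not separate it from SVRG. Defazio and Bottou [5] found variance reduction ineffective in deep learning experiments, and Dubois-Taine et al. [7] noted that it can be slower than plain stochastic methods under interpolation. We are not aware of earlier matching bounds for this slowdown on separable data.

## 3 Problem Setup

Let $\rho$ be a distribution on pairs $\mathbf z=(\mathbf x,y)$ with $\|\mathbf x\|_2=1$ and $y\in\{\pm1\}$. Let $S=(\mathbf z_1,\dots,\mathbf z_n)$ be an i.i.d. sample with $n\ge3$. The network is
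$$\Phi(\mathbf W;\mathbf x)=\sum_{j=1}^m a_j\sigma(\mathbf w_j^\top\mathbf x),\qquad\sigma(u)=\max\{u,0\},$$
and only $\mathbf W$ is trained. Neuron $j$ is *active* on $\mathbf x$ if $\mathbf w_j^\top\mathbf x\ge0$, and gradients use $\sigma'(0)=1$.

Let $\ell(u)=\log(1+e^{-u})$ and $f(\mathbf W;\mathbf z)=\ell(y\Phi(\mathbf W;\mathbf x))$. The empirical and population risks are $F_S$ and $F$. The test error is $\operatorname{err}(\mathbf W)=\rho\{y\Phi(\mathbf W;\mathbf x)\le0\}$. Since $F\ge(\log2)\operatorname{err}$, a lower bound on the error is also a lower bound on the risk.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithmic factors.

**Definition 1 (Initialization [14]).** The width $m$ is even. For $j\le m/2$, draw $\mathbf w_{1,j}\sim N(0,I_d)$ independently and independently of $S$. Set $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$ and $a_j=-a_{j+m/2}=m^{-1/2}$. Thus $\Phi(\mathbf W_1;\cdot)=0$.

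**Assumption 1 (NTK separability).** There is a unit vector $\mathbf v_*$ with $y\langle\nabla\Phi(\mathbf W_1;\mathbf x),\mathbf v_*\rangle\ge\gamma$ for $\rho$-almost every $(\mathbf x,y)$.

Throughout, $\nu=n\gamma^2$, the indices $i_1,i_2,\dots$ are independent and uniform on $[n]$, and $T$ is the total number of steps.

**Definition 2 (Snapshot method).** Split $[T]$ in advance into consecutive epochs $I_1,\dots,I_K$, and let $\widetilde{\mathbf W}_1=\mathbf W_1$. For $t\in I_s$, form
$$\mathbf v_t=\nabla f(\mathbf Q_t;\mathbf z_{i_t})-\nabla f(\widetilde{\mathbf W}_s;\mathbf z_{i_t})+\nabla F_S(\widetilde{\mathbf W}_s).\tag{3.1}$$
The next snapshot is
$$\widetilde{\mathbf W}_{s+1}=\mathbf W_1-\sum_{s'\le s}\theta_{s,s'}\sum_{t\in I_{s'}}\varphi_{s,t}\mathbf v_t.\tag{3.2}$$
The weights $\varphi_{s,t}\ge0$ are fixed in advance. The query points $\mathbf Q_t$ and the multipliers $\theta_{s,s'}\ge0$ are arbitrary. They may depend on $\rho$, $\mathbf W_1$, $S$ and all the indices. The output is $\widetilde{\mathbf W}_{K+1}$, and the cost is $N=Kn+2T$ gradient computations.

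Steps along $-\mathbf v_t$, momentum and convex combinations all preserve the form (3.2) when their coefficients are prescribed. The class therefore contains SVRG with any prescribed schedule or batch size, and the unregularized versions of Katyusha [1] and VRADA [18].

**Definition 3 (SVRG).** Each epoch has $M$ steps, with $\mathbf Q_t=\mathbf W_t$ and $\mathbf W_{t+1}=\mathbf W_t-\eta_s\mathbf v_t$ for $t\in I_s$. By a fixed rule, the next snapshot and the next starting point are each either the last iterate or the average of the $M$ iterates just produced. *Averaged SVRG* takes the average as its snapshot and continues from the last iterate, as in [2].

**Definition 4 (SAGA).** Initialize a table by $\mathbf h_i=\nabla f(\mathbf W_1;\mathbf z_i)$. At step $t$, set
$$\mathbf W_{t+1}=\mathbf W_t-\eta\Big(\nabla f(\mathbf W_t;\mathbf z_{i_t})-\mathbf h_{i_t}+\frac1n\sum_{i=1}^n\mathbf h_i\Big),$$
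and then replace $\mathbf h_{i_t}$ by $\nabla f(\mathbf W_t;\mathbf z_{i_t})$. The cost is $N=n+T$.

## 4 Main Results

### 4.1 Lower Bound for Snapshot Methods

Our first result limits what $K$ full gradients can achieve. Probabilities are over $\mathbf W_1$, $S$ and the indices.

**Theorem 1.** *Let $K\ge1$ and $B_K=2^{CK^3}$, where $C$ is a sufficiently large absolute constant. Suppose $n^{-1/2}\le\gamma\le1/(B_K\log n)$. There is a linearly separable distribution, depending only on $(n,\gamma,K)$, with the following property.*

*Fix a width $m\ge B_K\log n$, $K$ epochs of length at most $n\log n$, and weights $\varphi_{s,t}$. With probability at least $1-1/n$, Assumption 1 holds and every choice of query points and multipliers gives*
$$\operatorname{err}(\widetilde{\mathbf W}_{K+1})\ge\frac{\nu^{-1+2^{-K}}}{B_K\log^2n}.$$

**Remark 1.** The bound holds for all multipliers on a single event. It therefore covers SVRG with step sizes $\eta_1,\dots,\eta_K$ chosen by line search, or even by minimizing the test error. Every neuron component of our separator $\mathbf v_*$ has norm $m^{-1/2}$, the most favorable value in [14, Assumption 4].

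### 4.2 Lower Bounds for Constant Step Sizes

The guarantees in [12, 14] use a constant step size. Under this restriction, further epochs help much more slowly.

**Theorem 2.** *Suppose $n^{-1/2}\le\gamma\le1/(C\log n)$. There is a linearly separable distribution, depending only on $(n,\gamma)$, with the following property. For each width $m\ge C\log n$, with probability at least $1-1/n$, Assumption 1 holds and the bounds below hold simultaneously for all $\eta>0$ and $M,K,T\ge1$.*

*(a) SVRG with constant step size $\eta$ satisfies*
$$\operatorname{err}(\widetilde{\mathbf W}_{K+1})\ge\frac c{\log^3n}\Big(\frac1\nu+\frac1K\min\Big\{1,\frac1{\gamma\sqrt M}\Big\}\Big).$$

*(b) SAGA satisfies*
$$\operatorname{err}(\mathbf W_{T+1})\ge\frac c{\log^3n}\Big(\frac1\nu+\frac{\sqrt n}{\gamma(n+T)}\Big).$$

*In both cases, the error after $N$ gradient computations is $\widetilde\Omega\big(1/\nu+\sqrt n/(\gamma N)\big)$.*

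**Remark 2.** SVRG with $M=1$ is GD. Hence GD with any constant step size needs $\widetilde\Omega(\gamma^2n^2)$ gradient computations to reach risk $\widetilde O(1/\nu)$. When $1/\gamma$ is polylogarithmic, the gap between $n$ and $n^2$ in [14, Table 1] is thus a gap between the algorithms themselves.

### 4.3 Matching Upper Bounds

**Theorem 3.** *Let $\nu\ge1$, $\delta\in(0,1)$, $\Lambda=\log(8nT/\delta)$, $\eta_0=c/\Lambda^2$ and $m\ge C(\Lambda/\gamma)^8$. For any $\rho$ and each algorithm below, outside an event of probability $\delta$, Assumption 1 implies the stated bound. Here $\widetilde O$ hides powers of $\Lambda$ and $\log m$.*

*(a) Averaged SVRG with $M=n$ and $\eta_s=\eta_0\nu^{-2^{-s}}$ satisfies $F(\widetilde{\mathbf W}_{K+1})=\widetilde O(\nu^{-1+2^{-K}})$.*

*(b) Averaged SVRG with $M=n$ and $\eta=\eta_0\nu^{-1/2}$ satisfies $\frac1K\sum_{s=1}^KF(\widetilde{\mathbf W}_{s+1})=\widetilde O\big(\frac1\nu+\frac1{K\sqrt\nu}\big)$.*

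*(c) SAGA with $\eta=\eta_0\nu^{-1/2}$ satisfies $\frac1T\sum_{t=1}^TF(\mathbf W_t)=\widetilde O\big(\frac1\nu+\frac{\sqrt n}{\gamma T}\big)$.*

*(d) With $\eta=\eta_0$, both SGD and SAGA started from an all-zero table satisfy $\frac1T\sum_{t=1}^TF(\mathbf W_t)=\widetilde O\big(\frac1\nu+\frac1{\gamma^2T}\big)$.*

**Remark 3.** The SGD case of (d) is the rate of [14] and is included for comparison. The SAGA case locates the source of the slowdown. On the distribution of Theorem 2, filling the table with the exact initial gradients makes SAGA slower by a factor $\widetilde\Omega(\sqrt\nu)$ than leaving it empty.

**Corollary 4.** *Fix $a\in(0,1/2)$, let $\gamma=n^{-a}$, and take a width $m=\widetilde\Theta(\gamma^{-8})$ as in Theorem 3. As $n\to\infty$, the best snapshot method needs $\Theta(n\log\log n)$ gradient computations to guarantee risk $\widetilde O(1/\nu)$ under Assumption 1.*

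Table 1 collects the consequences for gradient complexity.

| Method | Step sizes | Sufficient | Necessary |
|---|---|---|---|
| SGD | constant | $\widetilde O(n)$ [14] | not studied here |
| SAGA, zero table | constant | $\widetilde O(n)$ | not studied here |
| Snapshot methods, $\gamma=n^{-a}$ | as in Definition 2 | $O(n\log\log n)$ | $\Omega(n\log\log n)$ |
| SVRG, SAGA | constant | $\widetilde O(\gamma n^{3/2})$ | $\widetilde\Omega(\gamma n^{3/2})$ |
| GD | constant | $O(n^2)$ [12] | $\widetilde\Omega(\gamma^2n^2)$ |

Table 1: Gradient computations for risk $\widetilde O(1/(n\gamma^2))$, under the margin and width conditions of the corresponding theorems. Bounds without a citation are proved here.

## 5 Conclusion

We determined, up to logarithmic factors, the worst-case risk of snapshot methods with a fixed number of epochs, and that of SVRG and SAGA with a constant step size. The localization framework of [14] extends to SVRG and SAGA, but its gradient complexity does not when the control variates start at initialization. The obstruction already appears on linearly separable data, and greater width does not remove it. Appendix B lists what remains open.

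## A Proofs

The argument has three parts. Section A.1 builds distributions from many orthogonal chains. It shows that a large displacement along one point of a chain makes the network misclassify the next point. Sections A.2 and A.3 show that control variates produce such displacements. Section A.4 proves the upper bounds by keeping the accumulated variance of the control variates below $\Lambda/\gamma^2$.

### A.1 The Hard Distributions

Let $\lambda=\log n$ and $p_{\min}=C_1\lambda/n$, where $C_1$ is a large constant. Fix $L\ge2$ and put $\kappa=1/(8(L+1)!)$.

A *block* has its own orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{L+1}$, a label $y$, and the points
$$\mathbf x_r=(\mathbf e_r-\mathbf e_{r+1})/\sqrt2,\qquad r\in[L],$$
all labelled $y$. Consecutive points have inner product $-1/2$, and other pairs are orthogonal. Different blocks are mutually orthogonal. Their labels are arbitrary, say alternating.

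A *family* with profile $(p_1,\dots,p_L)$ consists of $k$ blocks, in each of which $\mathbf x_r$ has mass $p_r\le\gamma^2$. When we use at most $J$ families, we take
$$k=\lfloor1/(48JL^3\gamma^2)\rfloor.$$
The remaining mass is placed on $(\mathbf e_0,+1)$, where $\mathbf e_0$ is orthogonal to all blocks. One family, the *rare family*, always has $p_r=1/(4Ln)$ for every $r$. In the other families all masses will be at least $p_{\min}$.

We write $\hat p$ for the frequency in $S$ of a point of mass $p$. A neuron is *good* for a block if $\mathbf w_{1,j}^\top\mathbf x_r\ge m^{-1/2}$ for all $r\in[L]$.

**Lemma 5.** *Suppose $\nu\ge1$, $k\ge C\lambda$ and $m\ge CL^2\kappa^{-2}\lambda$. The distribution is linearly separable, and the following hold with probability at least $1-1/(2n)$.*

1. *Assumption 1 holds.*
2. *Each block has at least $\kappa m$ good neurons of each output sign, and at most $\kappa m/100$ neurons with $|\mathbf w_{1,j}^\top\mathbf x_1|<m^{-1/2}$.*
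3. *Every point of mass $p\ge p_{\min}$ has $p/2\le\hat p\le2p$.*
4. *Every output of the algorithms in Section 3 has error at least $k/(8n)$.*

*Proof.* The support has at most $n$ points, and all union bounds are over these. Let $\mathbf u$ be $\mathbf e_0$ plus the sum over blocks of $\sqrt2\,y\sum_{r\le L}(L+1-r)\mathbf e_r$. Then $y\mathbf u^\top\mathbf x=1$ on the support, and $\|\mathbf u\|_2^2\le3JkL^3\le1/(16\gamma^2)$.

By a Chernoff bound, at least $m/4$ neurons are active on each support point. The unit vector with components $\mathbf v_{*,j}=a_j\mathbf u/\|\mathbf u\|_2$ then has margin at least $1/(4\|\mathbf u\|_2)\ge\gamma$. This proves part 1.

A Gaussian vector is active on all points of a block exactly when its $L+1$ coordinates there are in decreasing order. A pair of neurons is therefore good with probability at least $1/(L+1)!-Lm^{-1/2}\ge4\kappa$. It has $|\mathbf w_{1,j}^\top\mathbf x_1|<m^{-1/2}$ with probability at most $m^{-1/2}$. Chernoff bounds over the $m/2$ pairs give part 2, and Chernoff bounds over the sample give part 3.

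The rare family receives $k/4$ samples in expectation, and at most $k/2$ with probability $1-e^{-k/12}$ or more. At least $k/2$ of its blocks are then absent from $S$. The weights never move in these blocks, so $\Phi=0$ on them. Each has mass $1/(4n)$, which gives part 4. ∎

From now on we examine one block at a time. Exchanging the two neurons of each pair shows that we may assume its label is $+1$. Within the span of the block, every weight vector that we consider has the form
$$\mathbf w_j=\mathbf w_{1,j}+a_j\sum_{r=1}^L\alpha_{j,r}\mathbf x_r.$$
Let $\chi_{t,r}$ indicate that $\mathbf z_{i_t}$ is the point $\mathbf x_r$, and put
$$G_{j,r}(\mathbf W)=|\ell'(\Phi(\mathbf W;\mathbf x_r))|\,\mathbb I[\mathbf w_j^\top\mathbf x_r\ge0]\in[0,1].$$
By (3.1), a unit step along $-\mathbf v_t$ with $t\in I_s$ adds
$$\chi_{t,r}G_{j,r}(\mathbf Q_t)+(\hat p_r-\chi_{t,r})\,G_{j,r}(\widetilde{\mathbf W}_s)\tag{A.1}$$
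to $\alpha_{j,r}$. The first term is nonnegative. The whole expression has absolute value at most $\chi_{t,r}+\hat p_r$.

The next lemma does not linearize the network. This is why the lower bounds allow arbitrarily large steps.

**Lemma 6.** *Assume Lemma 5(2). Let $r<L$, $D>0$ and $b=\kappa D/5$. Suppose that*

- *$\alpha_{j,r}\ge D$ for all good neurons with $a_j<0$;*
- *$\frac1m\sum_j\max\{-\alpha_{j,r},0\}\le b$;*
- *$|\alpha_{j,r'}|\le b$ for all $j$ and all $r'>r$.*

*Then $\Phi(\mathbf W;\mathbf x_{r+1})<0$, and all good neurons with $a_j<0$ are active on $\mathbf x_{r+1}$. If in addition $r=1$ and $\alpha_{j,1}\ge D$ for all good neurons, then $\Phi(\mathbf W;\mathbf x_1)\ge\kappa D/2$.*

*Proof.* For a point $\mathbf x$ of the block, define
$$\psi_j(d)=a_j\sigma(\mathbf w_{1,j}^\top\mathbf x+a_jd)-a_j\sigma(\mathbf w_{1,j}^\top\mathbf x).$$
This function is nondecreasing, $(1/m)$-Lipschitz and zero at $0$. If $j$ is good and $a_jd\ge0$, then $\psi_j(d)=d/m$.

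Take $\mathbf x=\mathbf x_{r+1}$ and set $\alpha_{j,L+1}=0$. Since $\Phi(\mathbf W_1;\cdot)=0$, we have $\Phi(\mathbf W;\mathbf x)=\sum_j\psi_j(d_j)$ with
$$d_j=\alpha_{j,r+1}-\tfrac12(\alpha_{j,r}+\alpha_{j,r+2})\le\tfrac32b-\tfrac12\alpha_{j,r}.$$
Hence $\Phi(\mathbf W;\mathbf x)\le\frac32b+\frac12b-\frac12\kappa D<0$. A good neuron with $a_j<0$ has $d_j<0$, so its preactivation has increased and it is active.

For $\mathbf x=\mathbf x_1$ we have $d_j=\alpha_{j,1}-\alpha_{j,2}/2$. Using the good neurons with $a_j>0$ gives $\Phi(\mathbf W;\mathbf x_1)\ge\kappa D-\frac32b\ge\kappa D/2$. ∎

We will use the following fact twice. If $\mathbb EY=0$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$, then
$$\Pr\big(Y\ge c\sqrt{\mathbb EY^2}\big)\ge c.\tag{A.2}$$
Indeed, Hölder's inequality gives $\mathbb E\max\{Y,0\}=\mathbb E|Y|/2\ge\sqrt{\mathbb EY^2/(4C)}$, and the Paley–Zygmund inequality applies to $\max\{Y,0\}$.

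Consider a block point of mass $p\ge p_{\min}$, with indicators $\chi_t$. Call it *lucky* for nonnegative weights $(\omega_t)_{t\in I}$ if
$$\sum_{t\in I}\omega_t(\hat p-\chi_t)\ge c_0\min\Big\{p,\sqrt{p/|I|}\Big\}\sum_{t\in I}\omega_t.\tag{A.3}$$
Under Lemma 5(3), a lucky point also satisfies
$$\sum_{t\in I}\omega_t(\chi_t+\hat p)\le2\hat p\sum_{t\in I}\omega_t\le4p\sum_{t\in I}\omega_t.\tag{A.4}$$

**Lemma 7.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Given any $S$ satisfying Lemma 5(3), a point is lucky for $g$ prescribed weight vectors simultaneously with probability at least $c_0^g$.*

*Proof.* Given $S$, the $\chi_t$ are independent Bernoulli variables with mean $\hat p\le2\gamma^2\le1/2$. The event (A.3) is decreasing in them. By Harris' inequality, it suffices to treat $g=1$.

Let $I'$ index the $\min\{|I|,\lceil1/\hat p\rceil\}$ largest weights, and let $A=\hat p\sum_{t\in I'}\omega_t$. With probability at least $1/8$, every $\chi_t$ with $t\in I'$ vanishes, and then $I'$ contributes $A$ to the sum. Each remaining weight is at most $A$. The remaining sum $Y$ is centered and independent of this event. Its standard deviation satisfies
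$$\varsigma\ge\sqrt{\hat p/(2|I|)}\sum_{t\in I\setminus I'}\omega_t.$$

If $\varsigma\le A/2$, Cantelli's inequality gives $Y\ge-\varsigma$ with probability at least $1/2$, and then $A+Y\ge(A+\varsigma)/3$. Otherwise $\mathbb EY^4\le3\varsigma^4+A^2\varsigma^2\le7\varsigma^4$, and (A.2) applies. In both cases the full sum is at least $c(A+\varsigma)$ with probability at least $c$. Since $\hat p\ge p/2$, this gives (A.3). ∎

**Lemma 8.** *Fix a family other than the rare one. For each $r\in[L]$, fix a property of the $r$-th point of a block, defined by the same rule in all blocks. Suppose that it depends only on the positions $i$ that the point occupies in $S$ and, decreasingly, on the indicators $\mathbb I[i_t=i]$ of those positions. Suppose also that it has probability at least $\pi$ given any $S$ satisfying Lemma 5(3).*

*Then, conditionally on Lemma 5(3), at least $(\pi/4)^Lk$ blocks have all $L$ properties, except with probability $2L\exp(-(\pi/4)^Lk/8)$.*

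*Proof.* The indicators $\mathbb I[i_t=i]$ are negatively associated. So are decreasing functions of disjoint groups of them, and sums of negatively associated indicators obey the Chernoff bounds [6]. Hence, for each $r$, the set of blocks with the $r$-th property has size at least $\pi k/2$, except with probability $e^{-\pi k/8}$.

Now permute the $r$-th points among the blocks, separately for each $r$. This preserves the joint law of the sample and the indices, and it preserves the event in Lemma 5(3). Given their sizes, the $L$ sets are therefore independent uniform subsets of $[k]$.

By the Chernoff bound for sampling without replacement, intersecting a set of size $k'$ with a uniform subset of density at least $\pi/2$ leaves at least $\pi k'/4$ elements, except with probability $e^{-\pi k'/16}$. Applying this $L$ times proves the lemma. ∎

### A.2 Proofs on Snapshot Methods

*Proof of Theorem 1.* Let $L=K+1$, $J=2$, $\bar n=n\lambda$ and $H=40K/(\kappa c_0)$. Define
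$$p_1=\gamma^2,\qquad p_{r+1}=\frac1H\sqrt{p_r/\bar n}.$$
Then $H^2\bar np_{r+1}=(H^2\bar np_r)^{1/2}$. So the masses decrease, and
$$kp_{K+1}\ge\frac{k\,\nu^{2^{-K}}}{H^2n\lambda}\ge\frac{c\,\nu^{-1+2^{-K}}}{L^3H^2\lambda}.\tag{A.5}$$
The hypotheses of Lemma 5 follow from those of the theorem.

If $p_{K+1}<p_{\min}$, use only the rare family. Lemma 5(4) gives error at least $kp_{K+1}/(8C_1\lambda)$, which suffices by (A.5). Otherwise, add a family with profile $(p_1,\dots,p_{K+1})$.

**Step 1: Selecting blocks.** Call a block of this family *selected* if each of its points is lucky for $(\varphi_{s,t})_{t\in I_{s'}}$ for all $s'\le s\le K$. Apply Lemmas 7 and 8 with $\pi=c_0^{K^2}$. At least $(\pi/4)^Lk=2^{-O(K^3)}k$ blocks are selected. The failure probability is at most $1/(2n)$, by the upper bound on $\gamma$. This event does not involve the query points or the multipliers, and the rest of the proof is deterministic.

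**Step 2: Passing the error along the chain.** Fix a selected block. We claim that for each $s\le K+1$ there is an $r\le s$ such that
$$\Phi(\widetilde{\mathbf W}_s;\mathbf x_r)\le0\ \text{ and all good neurons with }a_j<0\text{ are active on }\mathbf x_r\text{ at }\widetilde{\mathbf W}_s.\tag{A.6}$$
For $s=1$, take $r=1$.

Suppose the claim holds up to $s\le K$, and consider $\widetilde{\mathbf W}_{s+1}$. Let $\tau$ be the sum of all weights $\theta_{s,s'}\varphi_{s,t}$ in (3.2). If $\tau=0$, the snapshot equals $\mathbf W_1$ and we again take $r=1$. Otherwise some epoch $s'\le s$ carries weight at least $\tau/K$. Let $r\le s'$ be given by (A.6) for $\widetilde{\mathbf W}_{s'}$. Then $G_{j,r}(\widetilde{\mathbf W}_{s'})\ge1/2$ for all good neurons with $a_j<0$.

By (A.1) and (A.3), every epoch makes a nonnegative contribution to every coefficient of $\widetilde{\mathbf W}_{s+1}$. Since $p_r\ge1/\bar n$ and $|I_{s'}|\le\bar n$, epoch $s'$ alone gives
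$$\alpha_{j,r}\ge D:=\frac{c_0\tau}{2K}\sqrt{p_r/\bar n}=\frac{20\,p_{r+1}\tau}{\kappa}$$
for those neurons. By (A.4), for every $j$ and every $r'>r$,
$$|\alpha_{j,r'}|\le4p_{r+1}\tau=\kappa D/5.$$
Lemma 6 now gives (A.6) for $\widetilde{\mathbf W}_{s+1}$ at the point $\mathbf x_{r+1}$, and $r+1\le s+1$. This proves the claim.

The output therefore errs on a point of mass at least $p_{K+1}$ in every selected block. Together with (A.5), this proves the theorem. ∎

### A.3 Proofs on Constant Step Sizes

*Proof of Theorem 2.* Take $L=2$, so that $\kappa=1/48$. Fix a power of two $\varepsilon\le\kappa/280$. Call a mass *dyadic* if it equals $\gamma^22^{-i}$ for an integer $i\ge0$.

Besides the rare family, include the profile $(\gamma^2,q)$ for every dyadic $q\ge p_{\min}$. Include also the profile $(q/\varepsilon,q)$ whenever such a $q$ is at most $\varepsilon\gamma^2$. There are at most $J=4\lambda$ families, so $k\ge c/(\lambda\gamma^2)\ge C\lambda$.

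Lemma 5(4) supplies the term $1/\nu$ in both bounds. If $T>n^2$, the other term is at most $1/\nu$, so we assume $T\le n^2$. For SVRG, $T=KM$. Put $\tau=\eta T$ and
$$q_0=\frac1K\min\Big\{\gamma^2,\frac\gamma{\sqrt M}\Big\}\ \text{ for SVRG},\qquad q_0=\frac{\sqrt\nu}{n+T}\ \text{ for SAGA}.$$
In both cases $n^{-4}\le q_0\le\gamma^2$. It remains to show that the error is at least $ckq_0/\lambda^2$.

In each case below we choose a dyadic $q\ge cq_0/\lambda$. If $q<p_{\min}$, Lemma 5(4) already gives the required bound. Otherwise we show that $\mathbf x_2$ is misclassified in $ck$ blocks of a family whose second mass is $q$.

These blocks come from Lemma 8 with a constant $\pi$. The properties used depend on $(M,T)$ but not on $\eta$. A union bound over the families and over $M,T\le n^2$ therefore covers all step sizes, at a cost of at most $1/(2n)$ in probability. In every case we require $\mathbf x_2$ to be lucky for unit weights on $[T]$. By (A.4), throughout the run,
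$$|\alpha_{j,2}|\le4q\tau.\tag{A.7}$$
This also holds for SAGA, whose increments obey the same absolute bound as (A.1).

**Case 1: SVRG with $q_0\tau\ge C_2\lambda$,** where $C_2$ is a large constant. Let $D=c_0q_0\tau/8$. Use the profile $(\gamma^2,q)$, where $q$ is the largest dyadic mass with $4q\tau\le\kappa D/5$.

Require $\mathbf x_1$ to be lucky on the first epoch for unit weights and for the averaging weights $(M-t+1)/M$. The latter sum to at least $M/2$. Now $G_{j,1}(\mathbf W_1)=1/2$ for good neurons. By (A.1) and (A.3), both the last iterate and the average of the first epoch satisfy
$$\alpha_{j,1}\ge2D\ \text{ for good }j,\qquad\alpha_{j,1}\ge0\ \text{ for all }j.$$
Since $\log\tau\le\log(q_0\tau)+4\lambda$, a large $C_2$ ensures that $\kappa D/5\ge1$ and $\kappa D/2\ge\log\tau$.

We claim that all later iterates and snapshots satisfy these two lower bounds with a loss of at most $1$. At any snapshot where this holds, Lemma 6 and (A.7) give $\Phi(\widetilde{\mathbf W}_s;\mathbf x_1)\ge\log\tau$. Hence $G_{j,1}(\widetilde{\mathbf W}_s)\le1/\tau$. By (A.1), each step of that epoch decreases $\alpha_{j,1}$ by at most $\eta/\tau=1/T$. Averaging preserves lower bounds, so the claim follows by induction over epochs. Lemma 6, applied to the output, shows that $\mathbf x_2$ is misclassified.

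**Case 2: SVRG with $q_0\tau<C_2\lambda$.** Let $p$ be the largest dyadic mass with $p\tau\le1/50$, and let $q=\varepsilon p$. Then $q\ge cq_0/\lambda$. Use the profile $(p,q)$, and require $\mathbf x_1$ to be lucky for unit weights on $[T]$.

Throughout the run, $|\alpha_{j,1}|\le2\hat p\tau\le4p\tau$, and so $|\alpha_{j,1}-\alpha_{j,2}/2|\le1/6$. Thus $|\Phi(\cdot;\mathbf x_1)|\le1/6$, and $|\ell'|$ at $\mathbf x_1$ stays within $1/24$ of $1/2$. Moreover, neurons with $|\mathbf w_{1,j}^\top\mathbf x_1|\ge m^{-1/2}$ never change their activation on $\mathbf x_1$.

The output has the form $\mathbf W_1-\eta\sum_t\omega_t\mathbf v_t$, with $0\le\omega_t\le1$ and $\sum_t\omega_t\ge T/2$. Since $\sum_t\chi_{t,1}\le\hat pT$, Eq. (A.1) shows that every neuron that is always active has
$$\alpha_{j,1}\ge\eta\Big(\frac{11}{24}\cdot\frac{\hat pT}2-\frac{\hat pT}{12}\Big)\ge D:=\frac{\hat p\tau}7.$$
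Neurons that are never active have $\alpha_{j,1}=0$. At most $\kappa m/100$ neurons remain, and they have $\alpha_{j,1}\ge-14D$. Finally, (A.7) gives $|\alpha_{j,2}|\le56\varepsilon D\le\kappa D/5$. By Lemma 6, $\mathbf x_2$ is misclassified.

**Case 3: SAGA.** We use a profile $(\gamma^2,q)$. We may assume $\gamma^2\ge p_{\min}$, since otherwise every dyadic $q$ is below $p_{\min}$. Let $P$ be the set of positions of $\mathbf x_1$ in $S$, so that $1\le\nu/2\le|P|\le n/2$. Let $t_i$ be the first time that index $i$ is drawn, and define
$$Z_t=\sum_{i\in P}\Big(\frac{\min\{t,t_i\}}n-\mathbb I[t_i\le t]\Big).$$

A gradient that enters the table during the run is used once with weight $1$. It is then used with weight $1/n$ at each step while it is stored, and at most once with weight $-1$. Its total weight is always nonnegative. The initial entries indexed by $P$ have total weight $Z_T$. Hence, at $\mathbf W_{T+1}$,
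$$\alpha_{j,1}\ge\tfrac\eta2\,\mathbb I[\mathbf w_{1,j}^\top\mathbf x_1\ge0]\,Z_T.\tag{A.8}$$

We next show that $Z_T\ge c_1q_0T$ with probability at least $c_1$, for an absolute constant $c_1>0$. Let $R_t$ count the indices in $P$ not drawn before step $t$. Then $Z_t$ is a martingale whose increments are bounded by $1$ and have conditional variances in $[R_t/(2n),R_t/n]$. Put
$$V=\sum_{t\le T}\frac{R_t}n=\sum_{i\in P}\frac{\min\{T,t_i\}}n,\qquad\mu=|P|\min\{1,T/n\}.$$
Each $t_i$ is geometric with mean $n$. So $\mathbb EV\ge\mu/2$, and Minkowski's inequality gives $\mathbb EV^2\le2\mu^2$. Therefore $\mathbb EZ_T^2\ge\mu/4$. The Burkholder–Rosenthal inequality gives $\mathbb EZ_T^4\le C(\mu^2+\mu)$.

If $\mu\ge1/2$, then (A.2) gives $Z_T\ge c\sqrt\mu$ with probability at least $c$. If $\mu<1/2$, then $T<n$. With probability at least $1/2$ no index of $P$ is drawn, and then $Z_T=\mu$. On either event,
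$$Z_T\ge c\sqrt{|P|}\min\{1,T/n\}\ge c_1q_0T.$$

The variable $Z_T$ is decreasing in the indicators $\mathbb I[i_t=i]$ for $i\in P$. So Lemma 8 applies to the property $Z_T\ge c_1q_0T$. Let $D=c_1q_0\tau/2$, and let $q$ be the largest dyadic mass with $4q\tau\le\kappa D/5$. By (A.7), (A.8) and Lemma 6, $\mathbf x_2$ is misclassified.

This proves (a) and (b). For the last assertion, SVRG has $N=K(n+2M)$, and
$$(n+2M)\min\{1,1/(\gamma\sqrt M)\}\ge\min\{n,\sqrt n/\gamma\}=\sqrt n/\gamma.\qquad∎$$

### A.4 Proofs of the Upper Bounds

Let $R=200\Lambda/\gamma$, let $\mathcal B=\{\mathbf W:\|\mathbf W-\mathbf W_1\|_2\le R\}$, and assume $m\ge2^{13}R^8$. Assumption 1 forces $\gamma\le1$. We use the following elementary facts:

- $\Phi(\mathbf W;\mathbf x)=\langle\nabla\Phi(\mathbf W;\mathbf x),\mathbf W\rangle$, and $\Phi$ is $1$-Lipschitz in $\mathbf W$;
- $\ell(u-1)\le e\,\ell(u)$;
- $\|\nabla f\|_2^2\le\min\{1,f\}$.

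The first lemma is a standard count of activation changes, as in [9, 12].

**Lemma 9.** *With probability at least $1-\delta/8$, for all $\mathbf W,\mathbf W'\in\mathcal B$ and all $i\in[n]$,*
$$|\langle\nabla\Phi(\mathbf W;\mathbf x_i)-\nabla\Phi(\mathbf W_1;\mathbf x_i),\mathbf W'\rangle|\le1.$$

*Proof.* Let $\zeta=1/(32R^2)$. By a Chernoff bound and a union bound, for every $i$ at most $4\zeta m$ neurons have $|\mathbf w_{1,j}^\top\mathbf x_i|\le\zeta$.

Let $E$ be the set of neurons whose activation on $\mathbf x_i$ differs between $\mathbf W$ and $\mathbf W_1$. For $j\in E$ we have $|\mathbf w_{1,j}^\top\mathbf x_i|\le\|\mathbf w_j-\mathbf w_{1,j}\|_2$. So $|E|\le4\zeta m+R^2/\zeta^2\le m/(4R^2)$. The quantity in the lemma is at most
$$m^{-1/2}\sum_{j\in E}\big(\|\mathbf w_j-\mathbf w_{1,j}\|_2+\|\mathbf w_j'-\mathbf w_{1,j}\|_2\big)\le2R\sqrt{|E|/m}\le1.\qquad∎$$

Every algorithm in Theorem 3 can be written as
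$$\mathbf W_{t+1}=\mathbf W_t-\eta_{(t)}\big(\nabla f(\mathbf W_t;\mathbf z_{i_t})+\boldsymbol\xi_t\big),\qquad\boldsymbol\xi_t=\frac1n\sum_i\mathbf h_{t,i}-\mathbf h_{t,i_t}.$$
Here $\eta_{(t)}\le1/2$ is the step size at time $t$. The vectors $\mathbf h_{t,i}$ have norm at most $1$ and are determined before $i_t$ is drawn. Write $f_t=f(\mathbf W_t;\mathbf z_{i_t})$ and $b_t=\frac1n\sum_i\|\mathbf h_{t,i}\|_2^2$. Given the past, $\boldsymbol\xi_t$ has mean zero and second moment at most $b_t$.

**Lemma 10.** *Suppose Assumption 1 and the conclusion of Lemma 9 hold. With probability at least $1-3\delta/8$, every $t\le T$ with*
$$\sum_{r\le t}\eta_{(r)}^2b_r\le\Lambda/\gamma^2\tag{A.9}$$
*satisfies $\mathbf W_1,\dots,\mathbf W_{t+1}\in\mathcal B$, $\ \sum_{r\le t}\eta_{(r)}f_r\le R^2$ and $\sum_{r\le t}\eta_{(r)}F_S(\mathbf W_r)\le R^2$.*

*Proof.* Let $\mathbf W^*=\mathbf W_1+(2\Lambda/\gamma)\mathbf v_*$. If $\mathbf W_r\in\mathcal B$, Lemma 9 gives $y_i\langle\nabla\Phi(\mathbf W_r;\mathbf x_i),\mathbf W^*\rangle\ge2\Lambda-1$ for all $i$. Homogeneity and the convexity of $\ell$ then give
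$$\langle\nabla f(\mathbf W_r;\mathbf z_{i_r}),\mathbf W_r-\mathbf W^*\rangle\ge f_r-1/T.$$
Expanding the square and using $\eta_{(r)}\le1/2$, we obtain
$$\|\mathbf W_{r+1}-\mathbf W^*\|_2^2+\eta_{(r)}f_r\le\|\mathbf W_r-\mathbf W^*\|_2^2+\frac1T+2\eta_{(r)}^2\|\boldsymbol\xi_r\|_2^2+2\eta_{(r)}\langle\boldsymbol\xi_r,\mathbf W^*-\mathbf W_r\rangle.\tag{A.10}$$

Let $\iota_r$ indicate that $\mathbf W_1,\dots,\mathbf W_r\in\mathcal B$ and that (A.9) holds at time $r$. It is determined before $i_r$ is drawn. Each of the following bounds holds for all $t$ with probability at least $1-e^{-\Lambda}$:
$$\begin{aligned}\sum_{r\le t}\iota_r\eta_{(r)}\langle\boldsymbol\xi_r,\mathbf W^*-\mathbf W_r\rangle&\le5R\Lambda/\gamma,\\ \sum_{r\le t}\iota_r\eta_{(r)}^2\|\boldsymbol\xi_r\|_2^2&\le2\Lambda/\gamma^2+\Lambda,\\ \sum_{r\le t}\iota_r\eta_{(r)}F_S(\mathbf W_r)&\le2\sum_{r\le t}\iota_r\eta_{(r)}f_r+2R\Lambda.\end{aligned}$$
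The first is Freedman's inequality, with increments at most $2R$ and total conditional variance at most $4R^2\Lambda/\gamma^2$. The other two follow from the maximal inequality for nonnegative supermartingales, since $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. We apply these with $X=\iota_r\eta_{(r)}^2\|\boldsymbol\xi_r\|_2^2$ and $X=\iota_r\eta_{(r)}f_r/R$, respectively.

If $\iota_t=1$, summing (A.10) gives
$$\|\mathbf W_{t+1}-\mathbf W^*\|_2^2+\sum_{r\le t}\eta_{(r)}f_r\le11\Lambda^2/\gamma^2+10R\Lambda/\gamma\le R^2/16.$$
In particular $\mathbf W_{t+1}\in\mathcal B$. By induction, $\iota_t=1$ for as long as (A.9) holds. The third bound above then gives the claim about $F_S$. ∎

For generalization we cite two results.

- On any $n$ unit vectors, the class $\{\Phi(\mathbf W;\cdot):\mathbf W\in\mathcal B\}$ has Rademacher complexity at most $CR\sqrt{(\log m)/n}$ ([14, Lemma 17], based on [13]).
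- Suppose a nonnegative $1$-smooth loss is bounded by $b$ on a class with worst-case Rademacher complexity $\mathfrak R$. Then, with probability at least $1-\delta$, the bound $F\le2F_S+C(\mathfrak R^2\log^3n+b\log(1/\delta)/n)$ holds uniformly over the class [19, Theorem 1].

The ball $\mathcal B$ is independent of $S$, and $f\le1+R$ on it. So, with probability at least $1-\delta/8$,
$$F(\mathbf W)\le2F_S(\mathbf W)+\widetilde O(1/\nu)\qquad\text{for all }\mathbf W\in\mathcal B.\tag{A.11}$$

*Proof of Theorem 3.* We work on the events of Lemma 9, Lemma 10 and (A.11), and verify (A.9) by induction.

**SVRG.** By Lemma 9, on $\mathcal B$ the risk $F_S$ is within a factor $e$ of the convex function
$$\mathbf W\mapsto\frac1n\sum_i\ell\big(y_i\langle\nabla\Phi(\mathbf W_1;\mathbf x_i),\mathbf W\rangle\big).$$
Each step has length at most $2$, so $F_S(\mathbf W_{t+1})\le e^2F_S(\mathbf W_t)$. If (A.9) holds through epoch $s$, Jensen's inequality and Lemma 10 therefore give
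$$\sum_{s'\le s}n\eta_{s'}F_S(\widetilde{\mathbf W}_{s'+1})\le e^4R^2.\tag{A.12}$$
During epoch $s'$ we have $b_t\le\min\{1,F_S(\widetilde{\mathbf W}_{s'})\}$. So the left side of (A.9) through epoch $s+1$ is at most
$$n\eta_1^2+e^4R^2\max_{s'\ge1}\frac{\eta_{s'+1}^2}{\eta_{s'}}\le\frac{\eta_0^2}{\gamma^2}+e^4R^2\eta_0\le\frac\Lambda{\gamma^2}$$
for both schedules, provided that $c$ is small. The first term also covers the first epoch. Thus (A.12) holds for $s=K$.

For (a), keep the last term of (A.12). It gives $F_S(\widetilde{\mathbf W}_{K+1})\le e^4R^2/(n\eta_K)=\widetilde O(\nu^{-1+2^{-K}})$. For (b), divide (A.12) by $n\eta K$. In both cases (A.11) finishes the proof.

**SAGA and SGD.** With probability at least $1-nTe^{-\Lambda}=1-\delta/8$, no entry stays in the SAGA table for more than $2n\Lambda$ steps. An entry created at step $r$ has squared norm at most $f_r$. If (A.9) holds at time $t-1$, then
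$$\sum_{r\le t}\eta^2b_r\le2\Lambda n\eta^2+2\Lambda\eta\sum_{r<t}\eta f_r\le2\Lambda n\eta^2+2\Lambda\eta R^2.$$
For $\eta=\eta_0\nu^{-1/2}$, this is at most $\Lambda/\gamma^2$. With an all-zero initial table the first term is absent, and $\eta=\eta_0$ suffices. For SGD, $b_t=0$.

In each case Lemma 10 gives $\frac1T\sum_tF_S(\mathbf W_t)\le R^2/(\eta T)$. Together with (A.11), this proves (c) and (d). The failure probabilities sum to less than $\delta$. ∎

*Proof of Corollary 4.* For the upper bound, take $K=\lceil\log_2\log_2n\rceil$ in Theorem 3(a). Then $\nu^{2^{-K}}\le2$ and $N=3Kn$.

For the lower bound, let $l=\log_2\log_2n$ and $K=\lfloor l-4\log_2l\rfloor$. A method of cost at most $Kn$ has at most $K$ epochs, each shorter than $n\log n$. We may pad it to $K$ epochs using zero multipliers. Since $B_K=n^{o(1)}$, Theorem 1 applies for large $n$. It shows that the error exceeds $1/\nu$ by a factor of at least
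$$2^{(1-2a)l^4-Cl^3}/\log^2n,$$
which grows faster than every power of $\log n$. ∎

## B Future Directions

Our lower bounds require the first control variates to be computed at initialization. They do not apply after a warm start by SGD, which already attains the target rate. They also leave open recursive estimators such as SARAH, coordinate-wise adaptive methods, and SAGA with varying step sizes.

The factor $2^{CK^3}$ in Theorem 1 comes from requiring many random walks to be positive at once. Replacing it by $2^{CK}$ would make the theorem tight up to logarithmic factors for all $K\le\log_2\log_2n$, rather than only for fixed $K$. Finally, the two bounds for constant-step GD in Table 1 differ by a factor of $\gamma^2$, and we do not know the correct dependence on the margin.
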